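# From Forecast Loss to Social Welfare in Public Goods Funding: Tight Bounds for Concave Values

Claude

*Autonomous unpublished manuscript*

***Abstract*—A funding oracle can check its experts' forecasts only at the funding level it adopts. Li et al. showed how to keep this forecast loss close to that of the best expert, but the oracle's objective is social welfare. We ask how much welfare a given forecast loss guarantees. Each of $T$ rounds funds $d$ projects on the advice of $n$ experts, and the panel changes in at most $m$ rounds. We assume that true and forecast values are bounded and concave, that experts answer from curves fixed before funding, and that the total value at the funded level is observed exactly. If the best ranking of experts has expected loss at most a known $L$, the minimax regret against the optimal funding of every round is $\Theta(\min\{T,(m+1)\ln n+\sqrt{dTL}\})$, with absolute constants. The upper bound requests forecasts at several levels. It rests on an inequality for Gibbs distributions in which the cost of a wrong forecast does not depend on $d$. For a fixed panel that contains a perfect expert and discloses whole curves, the minimax regret is exactly $\frac12\log_2 n$ in every dimension, provided $n$ is a power of two and $T\ge\log_2 n$. Finally, the two-consultation format of Li et al. attains the optimal order for $d=1$ and fails to do so for every $d\ge2$.**

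***Index Terms*—Public goods, expert advice, social welfare, bandit convex optimization, log-concave distributions.**

## I. Introduction

Blockchain communities pay for shared infrastructure out of common pools, and they must decide how much each project receives. Li et al. [1] delegate this decision to a panel of experts. Every expert recommends a funding level, and one recommendation is drawn according to reputation. The whole panel then forecasts the project's value at that level, and reputations fall with the error of these forecasts. The authors prove optimal-order regret bounds for this error, both for fixed panels and under substitution.

The stated objective of [1] is net social welfare, which these bounds do not address. Suppose that a project returns $3f/2$ on an investment $f\in[0,1]$, while every expert believes it returns $f/2$. The panel recommends zero and correctly forecasts a value of zero. Nobody incurs any loss, yet the pool forgoes welfare $1/2$ in every round.

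This leads to our question: *if experts are scored as in [1], how much welfare can a funding rule guarantee from the fact that one expert scores well?* There are two obstacles.

1) *Unchecked forecasts.* A good score concerns one point of each curve. It does not say that the expert knows the optimal level.
2) *Dimension.* When $d$ interacting projects are funded together and only their total value is measured, a single number must test a $d$-dimensional forecast.

Our main contribution answers the question up to absolute constants, for bounded concave values and exact evaluation. We sample the funding vector from a Gibbs distribution of the reputation-weighted forecast. For any tolerance $\tau>0$, the regret against the optimal funding of every round is at most

$$6(m+1)\ln n+4.2\,\mathbb E k_\tau+8d\tau T. \tag{1}$$

Here $k_\tau$ counts the rounds in which the best ranking of experts misses the outcome by more than $\tau$. Only the last term involves the dimension or the horizon. Tuning $\tau$ to a bound $L$ on the expected loss gives the rate in the abstract, and we prove a matching lower bound.

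We also find the exact value of the game when a fixed panel of $2^h$ experts, $h\le T$, discloses its curves and one member is perfect. The value is $h/2$, and it would not improve if the whole true curve were revealed after each round. Lastly, we examine protocols that consult the panel only as [1] does. They achieve the optimal order for $d=1$, but in general suffer regret $\Omega(\min\{T,T^{d/(d+1)}L^{1/(d+1)}\})$.

Section II reviews earlier work. Section III presents the model, the main inequality and the protocols. Section IV proves the regret bounds, and Section V works out two consequences.

## II. Background and Related Work

### A. Prediction with Expert Advice

Our reputation update is the multiplicative rule of Littlestone and Warmuth [2]. Ranking regret was introduced for sleeping experts [3]. Our dynamic lower bound borrows from [4] and [1] the device of removing the best expert after each period. The value $\frac12\log_2 n$ is familiar from binary prediction with full feedback and a perfect expert [5]. Our other lower bounds use the trade-off behind apple tasting [6], where only a costly action reveals a mistake.

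### B. Convex Bandits

Bubeck and Eldan [7] and Lattimore [8] construct distributions that expose the difference between a reference convex function and any convex function with a better optimum. The detection probability in [7] is of order $d^{-3}$, ignoring logarithms. Combining [8] with the reduction of Foster et al. [9] gives regret $\widetilde O(d^2\sqrt{T\ln n})$ when one of $n$ concave models is correct. Bakhtiari et al. [10] recently obtained order $d^{3/2}\sqrt T$, ignoring logarithms, against the best fixed action in the adversarial problem.

The approach of [8], [9] tolerates random noise of constant size, whereas (1) becomes linear in $T$ under such noise. With exact evaluation and a correct model, (1) gives $O(\ln n)$, removing both $d$ and $T$.

Horizon-free bounds for exact feedback are also known through the eluder dimension [11], but that dimension can be of order $n$ for $n$ concave functions on an interval. In contextual search with linear models, Paes Leme et al. [12] obtain a dimension-free cost per corruption, together with a learning term linear in $d$.

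### C. Gibbs Distributions

The closest technical antecedent is the annealing bound of Kalai and Vempala [13], as extended by Belloni et al. [14, Theorem 7]. If $W$ is concave and $|F-W|\le\tau$ *everywhere*, then a sample with density proportional to $e^{\beta F}$ has expected suboptimality at most $(d+1)e^{2\beta\tau}/\beta$.

An oracle cannot verify this hypothesis. Moreover, wrong experts of total weight $\delta$ can move the average forecast by $\delta$, for which that bound would charge order $d\delta$. For concave forecasts, our Lemma 1 uses only errors at the sampled point and charges order $\delta$.

### D. Decision Markets

Chen et al. [15] show that strictly proper scoring of action-contingent forecasts requires randomized decisions. Their concern is incentives. We treat the experts' curves as given and do not study strategic reporting.

## III. Model

### A. Protocol Outline

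Each round offers $d$ projects and a unit budget. The feasible funding vectors form the set

$$K=\{f\in\mathbb R^d_{\ge0}:|f|\le1\},\qquad |f|=\textstyle\sum_j f_j .$$

A *value function* is a continuous, concave, nondecreasing function on $K$ that vanishes at $0$. The case $d=1$ is the setting of [1], without the smoothness assumption.

At the start of round $t$, an adversary chooses a panel $E_t$ of $n$ experts, a true value function $V^t$, and a forecast value function $\widehat V_i^t$ for each $i\in E_t$. The adversary knows the protocol and the past, but not the protocol's current random choices. The net welfare functions are

$$W^t(f)=V^t(f)-|f|,\qquad \widehat W_i^t(f)=\widehat V_i^t(f)-|f| .$$

We assume that, in each round, they all take values in a common interval of length one.

The protocol may then consult the panel. It can request recommendations $c_{t,i}\in\arg\max\widehat W_i^t$ with their forecast values, ties being broken by the adversary. It can also request forecasts at a named funding vector. It then chooses $f_t$, observes $V^t(f_t)$, and obtains the losses used in [1]:

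$$l_{t,i}=|V^t(f_t)-\widehat V_i^t(f_t)| .$$

A *two-consultation protocol* collects the recommendations, fixes $f_t$, and then collects the forecasts at $f_t$. The protocols of [1] have this form.

We measure a protocol by its *welfare regret*

$$R_W=\mathbb E\sum_{t=1}^T\Big(\max_K W^t-W^t(f_t)\Big).$$

### B. Static Setting and Dynamic Setting

Round $t$ is a *substitute round* if $E_t\ne E_{t-1}$. There are at most $m$ such rounds, and the setting is *static* if $m=0$. For a ranking $\pi$ of all experts, let $\sigma^\pi(t)$ be the first member of $E_t$ under $\pi$. Define

$$L^*=\min_\pi\sum_t l_{t,\sigma^\pi(t)},\qquad k_\tau=\min_\pi\#\{t:l_{t,\sigma^\pi(t)}>\tau\}.$$

Note that $k_\tau\le L^*/\tau$. In the static setting, both minima are over single experts. An expert is *perfect* if $\widehat V_i^t=V^t$ for all $t$.

Let $\mathcal R(m,L)$ be the infimum over protocols of the supremum of $R_W$ over adversaries that satisfy $\mathbb EL^*\le L$ against that protocol. Let $\mathcal R_2(m,L)$ be the same quantity for two-consultation protocols. Both also depend on $T$, $n$ and $d$. The constraint involves only errors at funded levels, so no expert needs to be accurate elsewhere.

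### C. Project Prediction

The following lemma relates forecast accuracy at a random point to the optimality of that point. Given a point $x^*$ and a concave function $H$, let $DH(x)$ be the right derivative of $\lambda\mapsto H(x+\lambda(x^*-x))$ at $0$. Concavity gives

$$DH(x)\ge H(x^*)-H(x). \tag{2}$$

**Lemma 1.** *Let $U,U_1,\dots,U_n$ be continuous concave functions on a convex body in $\mathbb R^d$. Let $x^*$ maximize $U$, and suppose that $DU_i\ge-1$ for all $i$. Fix a probability vector $w$ and numbers $\beta>0$, $\tau\ge0$ with $2\beta\tau<1$. Let $X$ have density proportional to $\exp(\beta\sum_i w_iU_i)$, and put*

$$\rho(x)=\sum_i w_i\,\mathbf 1\{|U_i(x)-U(x)|\le\tau\}.$$

*Then*

$$\mathbb E[\rho(X)\,DU(X)]\le\frac{d/\beta+\mathbb E[1-\rho(X)]}{1-2\beta\tau}. \tag{3}$$

*Proof.* Let $F=\sum_i w_iU_i$, and use polar coordinates centered at $x^*$. Fix a ray that meets the body in a segment of length $\bar s>0$, and regard every function as a function of the distance $s\in[0,\bar s]$. A continuous concave function $H$ on this segment is absolutely continuous, and $DH=-sH'$ almost everywhere. Define

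$$g(s)=s^{d-1}e^{\beta F(s)},\qquad G(s)=s\,g(s),\qquad A=\int_0^{\bar s}\Big(\frac d\beta+1-\rho\Big)g\,ds .$$

It suffices to prove

$$\int_0^{\bar s}\rho\,DU\,g\,ds\le\frac{A}{1-2\beta\tau}, \tag{4}$$

because integrating over directions and normalizing then gives (3).

Let $\varphi_i$ be $U_i-U$ clipped to $[-\tau,\tau]$, and let $\varphi=\sum_i w_i\varphi_i$. These functions are absolutely continuous. The derivative of $U_i-U$ vanishes almost everywhere on the level sets $\{U_i-U=\pm\tau\}$. Hence, also when $\tau=0$,

$$\varphi_i'=(U_i'-U')\,\mathbf 1\{|U_i-U|\le\tau\}\quad\text{a.e.}$$

Split $sF'=\sum_i w_i\,sU_i'$ according to whether $|U_i-U|\le\tau$, and use $sU_i'\le1$ for the indices where this fails. We obtain

$$sF'\le s\varphi'-\rho\,DU+(1-\rho).$$

Multiplying by $g$ and substituting $G'=(d+\beta sF')g$ gives

$$\rho\,DU\,g+\frac{G'}{\beta}\le\Big(\frac d\beta+1-\rho\Big)g+\varphi'G. \tag{5}$$

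Let $M=\max G$ and fix $b\in[0,\bar s]$. The function $\ln G=d\ln s+\beta F$ is concave, so each set $I_y=\{s\le b:G(s)>y\}$ is an interval. Since $|\varphi|\le\tau$, Fubini's theorem yields

$$\int_0^b\varphi'G\,ds=\int_0^M\!\!\int_{I_y}\varphi'\,ds\,dy\le2\tau M .$$

Integrate (5) over $[0,b]$ and use $G(0)=0$:

$$\int_0^b\rho\,DU\,g\,ds+\frac{G(b)}\beta\le A+2\tau M. \tag{6}$$

Both terms on the left are nonnegative, since $DU\ge0$ by (2).

We use (6) twice. Taking $b$ to be a maximizer of $G$ gives $M/\beta\le A+2\tau M$, that is, $M\le\beta A/(1-2\beta\tau)$. Taking $b=\bar s$ then bounds the left side of (4) by $A+2\tau M\le A/(1-2\beta\tau)$. □

### D. Evaluation and Reputation Update

Our protocols set all reputations $r_{t,i}$ to $1$ in the first round and in every substitute round. The weights are $w_{t,i}=r_{t,i}/\sum_j r_{t,j}$. After evaluation, each expert receives a penalty $z_{t,i}\in[0,1]$, and $r_{t+1,i}=r_{t,i}2^{-z_{t,i}}$. The following bound is standard [2].

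**Lemma 2.** *On every run,*

$$\sum_t\langle w_t,z_t\rangle\le2(m+1)\ln n+1.4\min_\pi\sum_t z_{t,\sigma^\pi(t)} .$$

*Proof.* Consider one period between resets. Since $2^{-z}\le1-z/2$ on $[0,1]$, the final total reputation is at most $n\exp(-\frac12\sum_t\langle w_t,z_t\rangle)$. It is at least $2^{-\sum_t z_{t,j}}$ for each member $j$. Thus, within the period,

$$\sum_t\langle w_t,z_t\rangle\le2\ln n+2\ln2\sum_t z_{t,j}.$$

There are at most $m+1$ periods, and $\sigma^\pi$ is constant on each. Summing proves the claim. □

It remains to specify the funding rule and the penalties.

> **Algorithm 1: Gibbs funding** (any $d$; parameter $\tau>0$)
>
> 1. Set $\beta=1/(4\tau)$.
> 2. In round $t$, draw $f_t\in K$ with density proportional to $\exp(\beta\sum_i w_{t,i}\widehat W_i^t)$.
> 3. Observe the losses and set $z_{t,i}=\mathbf 1\{l_{t,i}>\tau\}$.

> **Algorithm 2: Median funding** ($d=1$; parameter $\tau\in(0,1]$)
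>
> 1. In round $t$, let $b$ be a $w_t$-weighted median of the recommendations.
> 2. Choose $f_t$ to be $b$, $b^-=(1-\tau)b$ or $b^+=(1-\tau)b+\tau$, each with probability $1/3$.
> 3. Observe the losses and set $z_{t,i}=\min\{1,l_{t,i}/\tau\}$.

### E. Implementation

Algorithm 2 is a two-consultation protocol. The density in Algorithm 1 is log-concave, and one consultation evaluates it at a point, up to normalization. By [16], it can be sampled within total variation distance $\zeta$ using a number of consultations polynomial in $d$, $1/\tau$ and $\ln(1/\zeta)$. This error adds at most $4\zeta$ to the one-round bound (7) below.

## IV. Theoretical Analysis

In each setting we give the lower bound first and then the upper bound.

### A. Analysis for the Static Setting

**Theorem 1.** *Let $m=0$. The following hold for every protocol, even if it sees all forecast curves before funding and all of $V^t$ afterwards.*

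*(a) The supremum of $R_W$ over adversaries with a perfect expert is at least $\frac12\min\{T,\lfloor\log_2 n\rfloor\}$.*

*(b) Some adversary with $\mathbb EL^*\le L$ forces $R_W\ge\frac14\min\{T/2,\sqrt{dTL}\}$.*

*(c) If $A>0$ and $R_W\le B+A\,\mathbb Ek_\tau$ against all adversaries, then $B\ge\frac T4\min\{\frac12,\frac{d\tau}{8A}\}$.*

*Proof.* (a) Let $h=\lfloor\log_2 n\rfloor$, and label the experts with strings in $\{0,1\}^h$ so that every string occurs. For $\varepsilon>0$, put

$$V_0(f)=2|f|,\qquad V_1(f)=\min\{(1+1/\varepsilon)|f|,\,1\}.$$

The corresponding net welfare functions take values in $[0,1]$, have maxima $1$ and $1/(1+\varepsilon)$, and have sum at most $1$ everywhere.

In round $t\le\min\{T,h\}$, each expert forecasts $V_0$ or $V_1$ according to bit $t$ of her label. The truth follows a uniformly random label. Its next bit is independent of the past, so each such round contributes expected regret at least $\frac1{2(1+\varepsilon)}$. In later rounds, let all curves equal $|f|$. Now let $\varepsilon\to0$.

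(b) Fix $a\in[0,\frac12]$ and $p\in[0,1]$. All experts forecast $|f|/2$ in every round. Let $\bar f$ be the conditional mean of $f_t$ given the past and these forecasts.

If $|\bar f|>a$, the adversary sets $V^t(f)=|f|/2$. The loss is zero and the expected regret is at least $a/2$.

If $|\bar f|\le a$, it picks $j$ with $\bar f_j\le a/d$. With probability $p$ it sets $V^t(f)=|f|/2+f_j$, and otherwise $V^t(f)=|f|/2$. In the first event, the optimal welfare is $1/2$ and the protocol's expected welfare is at most $a/2\le1/4$. Every expert's loss is then the $j$th coordinate of $f_t$. So the round has expected regret at least $p/4$ and expected loss at most $pa/d$.

Take $p=a=\min\{\frac12,\sqrt{dL/T}\}$. Then $\mathbb EL^*\le a^2T/d\le L$ and $R_W\ge aT/4$.

(c) Use the same adversary with $p=1$ and $a=\min\{\frac12,\frac{d\tau}{8A}\}$. When $|\bar f|\le a$, Markov's inequality bounds the probability of a loss above $\tau$ by $a/(d\tau)\le1/(8A)$. Each round therefore contributes at least $\min\{a/2,1/8\}\ge a/4$ to $R_W-A\,\mathbb Ek_\tau$. □

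**Theorem 2.** *For $m=0$, Algorithm 1 satisfies*

$$R_W\le6\ln n+4.2\,\mathbb Ek_\tau+8d\tau T .$$

*Proof.* Condition on the past and on the curves of round $t$. Apply Lemma 1 with $U=W^t$, $U_i=\widehat W_i^t$ and $w=w_t$. The hypothesis $DU_i\ge-1$ follows from (2) and the range assumption.

Let $\Delta=\max W^t-W^t$. Then $\Delta\le1$ and $\Delta\le DW^t$, so $\Delta\le\rho\,DW^t+(1-\rho)$. Also $2\beta\tau=\frac12$ and $1-\rho(f_t)=\langle w_t,z_t\rangle$. Inequality (3) gives

$$\mathbb E\Delta(f_t)\le8d\tau+3\,\mathbb E\langle w_t,z_t\rangle. \tag{7}$$

Sum over $t$ and apply Lemma 2. □

When $d\tau\le1$, Theorem 1(c) shows that the order of the term $d\tau T$ cannot be reduced while the coefficient of $k_\tau$ stays constant.

**Corollary 1.** $\mathcal R(0,L)\le6\ln n+12\sqrt{dTL}$.

*Proof.* Use $k_\tau\le L^*/\tau$ with $\tau=\sqrt{L/(2dT)}$. If $L=0$, let $\tau\to0$. □

With a perfect expert, Lemma 1 also gives the sharp constant. We apply it to the logarithms of the forecasts, so that the sample concentrates where their weighted Nash product is largest. Inequality (9) below is a randomized form of the proportionality condition for that product, which is known from participatory budgeting [17]. We make no efficiency claim for the resulting protocol.

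**Theorem 3.** *Let $m=0$, and suppose that some expert is perfect and that the protocol sees whole forecast curves. Then the minimax welfare regret is at most $\frac12\log_2 n$ for all $d$ and $T$. Equality holds if $n$ is a power of two and $T\ge\log_2 n$.*

*Proof.* Fix a round and drop its index. Let $S$ be the set of experts whose losses so far are all zero. For $i\in S$, define

$$C_i(x)=\{j\in S:\widehat W_j(x)=\widehat W_i(x)\},\qquad \Delta_i=\max\widehat W_i-\widehat W_i,$$

$$a_i(x)=\Delta_i(x)-\tfrac12\log_2\frac{|S|}{|C_i(x)|}.$$

We claim that, for every probability vector $q$ on $S$,

$$\inf_{x\in K}\sum_i q_ia_i(x)\le0. \tag{8}$$

Assume (8) for now. Apply the minimax theorem to the closed convex hull of the bounded set $\{a(x):x\in K\}\subset\mathbb R^S$. For each $\delta>0$, it yields a finitely supported law of $f$ with $\mathbb Ea_i(f)\le\delta$ for all $i\in S$. The protocol funds according to this law.

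The true curve is $\widehat W_i$ for some $i\in S$, and $S$ is then replaced by $C_i(f)$. The logarithms telescope, giving $R_W\le\frac12\log_2 n+\delta T$. Letting $\delta\to0$ proves the upper bound, and Theorem 1(a) gives equality in the stated case.

To prove (8), fix $\varepsilon>0$. Add a common constant to the forecasts to obtain functions $Y_j$ with values in $[\varepsilon,1+\varepsilon]$, and put $U_j=\ln Y_j$. These are concave, and for any $x^*$,

$$DU_j(x)=\frac{DY_j(x)}{Y_j(x)}\ge\frac{Y_j(x^*)}{Y_j(x)}-1\ge-1 .$$

Let $X$ have density proportional to $\exp(\beta\sum_j q_jU_j)$. Write $\rho_i(x)=q(C_i(x))$ and $Y_i^*=\max Y_i$. Lemma 1 with $U=U_i$, $w=q$ and $\tau=0$ gives

$$\mathbb E\Big[\rho_i(X)\frac{Y_i^*}{Y_i(X)}\Big]\le1+\frac d\beta. \tag{9}$$

As $\beta\to\infty$, the distance from $X$ to the set of maximizers of $\sum_j q_jU_j$ tends to zero in probability. If $q_i>0$, then $Y_i$ has a constant value $y_i$ on that set. Otherwise, strict concavity of the logarithm would make the midpoint of two maximizers strictly better.

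Thus $Y_i(X)\to y_i$ in probability, and (9) implies $\limsup\mathbb E\rho_i(X)\le y_i/Y_i^*$. Consequently,

$$\lim\mathbb E\Delta_i(X)=Y_i^*-y_i\le(1+\varepsilon)\Big(1-\frac{y_i}{Y_i^*}\Big)\le\varepsilon+\liminf\mathbb E[1-\rho_i(X)].$$

Average over $q$ and take $\beta$ large. It follows that some $x\in K$ satisfies

$$\sum_i q_i\Delta_i(x)\le2\varepsilon+1-\sum_C q(C)^2, \tag{10}$$

where $C$ ranges over the distinct classes $C_i(x)$. Finally,

$$1-\sum_C q(C)^2\le\frac12\sum_C q(C)\log_2\frac1{q(C)}\le\frac12\sum_C q(C)\log_2\frac{|S|}{|C|}. \tag{11}$$

The second inequality is the nonnegativity of relative entropy. For the first, build the partition by successive binary splits. Splitting mass $u$ in proportions $p$ and $1-p$ raises the left side by $2u^2p(1-p)$. It raises the middle expression by $\frac u2H_2(p)\ge2up(1-p)$, by the standard bound $H_2(p)\ge4p(1-p)$ on the binary entropy.

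Combining (10) and (11) and letting $\varepsilon\to0$ proves (8). □

### B. Analysis for the Dynamic Setting

**Theorem 4.** *For all $m$ and $L$,*

$$\mathcal R(m,L)\ge\max\Big\{\tfrac12\min\{T,(m+1)\lfloor\log_2 n\rfloor\},\ \tfrac14\min\{T/2,\sqrt{dTL}\}\Big\}.$$

*This holds even if each substitute round replaces only one expert.*

*Proof.* The second term is Theorem 1(b). For the first, repeat the construction of Theorem 1(a) in $m+1$ independent periods of $\lfloor\log_2 n\rfloor$ rounds, stopping at time $T$ if necessary. Between periods, replace an expert who held the true label with a newcomer, and relabel the panel.

Rank the successful experts of the successive periods first, in chronological order. In each period the earlier ones have left, so this ranking follows a correct expert throughout. Hence $L^*=0$, while each round of each period contributes expected regret at least $\frac1{2(1+\varepsilon)}$. Let $\varepsilon\to0$. □

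**Theorem 5.** *With at most $m$ substitute rounds, Algorithm 1 satisfies (1) without knowing $m$. In particular,*

$$\mathcal R(m,L)\le6(m+1)\ln n+12\sqrt{dTL}.$$

*Proof.* Inequality (7) concerns a single round and holds for any weights. Sum it, apply Lemma 2, and choose $\tau$ as in Corollary 1. □

Every protocol has $R_W\le T$, and $\lfloor\log_2 n\rfloor\ge\frac12\ln n$. Theorems 4 and 5 therefore give our main result.

**Corollary 2.** *For all $T,n,d\ge1$ and $m,L\ge0$, with absolute constants,*

$$\mathcal R(m,L)=\Theta\Big(\min\big\{T,\ (m+1)\ln n+\sqrt{dTL}\big\}\Big).$$

### C. Analysis for Two Consultations

A recommendation does not reveal which combinations of projects an expert considers almost worth funding. The next bound exploits this with complementary projects.

**Theorem 6.** *For all $n$, $m$ and $d$,*

$$\mathcal R_2(m,L)\ge\tfrac14\min\big\{T/2,\ T^{d/(d+1)}L^{1/(d+1)}\big\}.$$

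*Proof.* Assume $L>0$, and let $a=\min\{\frac12,(L/T)^{1/(d+1)}\}$. The panel is fixed, and every expert always recommends $0$ with value $0$. Let $\bar f$ be the conditional mean of $f_t$ given the past and these messages.

If $|\bar f|>a$, the truth and all forecasts equal $|f|/2$. The loss is zero and the expected regret is at least $a/2$.

Otherwise, the adversary draws $u$ uniformly from $\{u\in\mathbb R^d_{>0}:|u|=1\}$ and sets

$$W^t(f)=\tfrac12\Big((1+a)\min_j\frac{f_j}{u_j}-|f|\Big),\qquad \widehat W_i^t=\min\{W^t,0\}.$$

Adding $|f|$ to either function gives a value function, and $0$ maximizes every forecast. Since $\min_j f_j/u_j\le|f|$, we have $-\frac12\le W^t(f)\le a|f|/2$. The maximum $a/2$ is attained at $u$. Every expert's loss is the positive part of $W^t(f_t)$.

For fixed $f\ne0$, the inequality $W^t(f)>0$ requires $u_j<(1+a)f_j/|f|$ for all $j$. The vector $(1+a)f/|f|-u$ is then nonnegative with coordinate sum $a$. So $u$ lies in a reflected copy of the probability simplex scaled by $a$, an event of probability at most $a^{d-1}$.

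The choice $f_t$ is independent of $u$. The expected loss is therefore at most $\frac12a^d|\bar f|\le\frac12a^{d+1}$. The expected welfare is no larger, so the expected regret is at least $\frac a2-\frac12a^{d+1}\ge\frac a4$.

Summing over rounds gives $\mathbb EL^*\le L$ and $R_W\ge aT/4$. □

Fix $d\ge2$, $n$, $m$ and $L>0$. Then $\mathcal R_2$ grows at least as fast as $T^{2/3}$, while $\mathcal R$ grows as $\sqrt T$. For a single project there is no such gap.

**Theorem 7.** *For $d=1$, Algorithm 2 satisfies*

$$R_W\le12(m+1)\ln n+8.4\,\mathbb EL^*/\tau+2\tau T .$$

*Hence $\mathcal R_2(m,L)\le12(m+1)\ln n+11\sqrt{TL}$, and $\mathcal R_2=\Theta(\mathcal R)$.*

*Proof.* We compare errors at two nearby points, a standard step in convex bandits (compare [8, Lemma 5]). Fix a round, let $x^*$ maximize $W$, and put $\Delta=W(x^*)-W(b)$. Concavity and the range assumption give $W(b^\pm)\ge W(b)-\tau$, so the regret of the round is at most $\Delta+\tau$.

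Suppose that $\Delta>\tau$ and, by symmetry, that $x^*>b$. If $x^*\ge b^+$, concavity gives $W(b^+)-W(b)\ge\tau\Delta$. If $x^*<b^+$, then $b^+$ is a convex combination of $x^*$ and $1$ with weight at most $\tau$ on $1$, so $W(b^+)\ge W(x^*)-\tau$. In both cases,

$$W(b^+)-W(b)\ge\tau(\Delta-\tau).$$

An expert with $c_i\le b$ has $\widehat W_i(b^+)\le\widehat W_i(b)$. Her errors at $b$ and $b^+$ thus sum to at least $\tau(\Delta-\tau)$, and the two corresponding penalties sum to at least $\Delta-\tau$. Such experts hold at least half the weight, so

$$\mathbb E\langle w,z\rangle\ge(\Delta-\tau)/6 .$$

This also holds trivially when $\Delta\le\tau$.

The expected regret of the round is therefore at most $2\tau+6\,\mathbb E\langle w,z\rangle$, and Lemma 2 gives the first claim. For $0<L\le T$, take $\tau=\sqrt{L/T}$. For $L=0$, let $\tau\to0$, and for $L>T$ use $R_W\le T$. □

## V. Performance Evaluation

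The comparisons in this section are analytical; we report no simulations.

### A. Performance Comparison

Let $d=1$ and $V^t(f)=3f/2$. Suppose that one expert is perfect and the other $n-1$ forecast $f/2$. The static protocol of [1] funds nothing and changes no reputation until it draws the perfect expert. For $T\ge n$, its welfare regret is thus at least

$$\frac12\sum_{t=1}^T\Big(1-\frac1n\Big)^t\ge0.3\,(n-1).$$

Algorithm 2 uses the same messages. With $\tau=1/T$, its regret is at most $12\ln n+2$ on this instance, and on every static single-project instance with a perfect expert.

### B. Imprecise Evaluation

Suppose that the oracle receives an arbitrary report $y_t$ in place of $V^t(f_t)$. Let $Q$ count the rounds with $|y_t-V^t(f_t)|>\tau$. Run Algorithm 1 with $\beta=1/(8\tau)$, computing the losses and $k_\tau$ from the reports.

Outside those $Q$ rounds, an unpenalized expert is within $2\tau$ of the truth. If $\rho$ is defined with tolerance $2\tau$, we therefore have

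$$1-\rho(f_t)\le\langle w_t,z_t\rangle+\mathbf 1\{|y_t-V^t(f_t)|>\tau\}.$$

The proof of Theorem 2, with $2\tau$ in place of $\tau$ in Lemma 1, then gives

$$R_W\le6(m+1)\ln n+4.2\,\mathbb Ek_\tau+3\,\mathbb EQ+16d\tau T .$$

Each badly evaluated round adds only a constant to the bound, whatever the dimension.

## VI. Conclusion

For bounded concave values and exact evaluation, a small forecast loss at funded levels guarantees nearly optimal welfare once the funding rule is suitably randomized. We determined the optimal guarantee up to absolute constants in all five parameters. The cost of finding a reliable expert does not depend on the number of projects. The message format of [1] suffices for single projects but loses a polynomial factor on interacting batches.

The fewest consultations needed for the optimal rate when $d\ge2$ remains open. Our $\sqrt{dTL}$ lower bound also applies only to loss at funded levels, and a better rate may be possible when an expert's whole curve is accurate.
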